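\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BBB}{\mathcal{B}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\NNN}{\mathcal{N}}
\newcommand{\XXX}{\mathcal{X}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sg}[1]{\|#1\|_{\psi_2}}

\title{Differentially Private Clustering without\\ Multiplicative Error or Stability Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

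\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much differential privacy adds to the cost of high-dimensional $k$-means and $k$-median clustering. Given any $n$ points in the unit ball of $\R^d$, our $(\eps,\delta)$-differentially private algorithm returns $k$ centers of cost at most $\opt+\tilde O(k\sqrt d/\eps)$. There is no multiplicative error, no stability assumption and no dependence on $n$. The bound is tight once $d$ exceeds a constant multiple of $\log k$. Earlier algorithms with a $\sqrt d$ dependence lose a multiplicative factor, even on well-separated inputs, and the exponential mechanism, which loses no such factor, has error $\tilde O(kd/\eps)$.

The result follows from a contraction principle for private optimization. If each individual's loss is a Lipschitz function of linear measurements of the solution, then a global optimum can be found privately with error governed by the Gaussian width of the solution set. Neither the loss nor the solution set has to be convex. The principle also applies to subspace clustering, and it gives non-convex generalized linear models the $\sqrt d$ rate of private convex optimization. Our algorithms do not run in polynomial time. For $k$-means this is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
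\end{abstract}

\section{Introduction}

Clustering is one of the oldest test cases for differential privacy~\cite{DMNS06}. The guarantee of a private clustering algorithm usually has two parts, a multiplicative error and an additive error. Privacy forces the additive error~\cite{GLMRT10,CNX21,PTU24}. The status of the multiplicative error is less clear. Some of it is due to NP-hardness. But even with unlimited computation, the known ways of reaching a near-optimal additive error give up a factor in the cost.

One response has been to assume that the input is stable~\cite{NRS07,WWS15,HL18,SSS20,CKMST21}. Our starting point is the thesis of Shechner~\cite{She21}, based on work with Sheffet and Stemmer~\cite{SSS20}. It shows that the multiplicative error tends to $1$ as the clusters become better separated. It asks whether the quality of a private approximation can be made independent of the separation. It also raises a more basic doubt: optimal centers are so sensitive that $k$-means and $k$-median might be unsuitable objectives for a private algorithm.

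We show that, as far as the cost is concerned, this sensitivity does no harm. On every input, privately solving $k$-means costs essentially no more than $k$ times the worst-case error of privately solving $1$-means.

\subsection{Our Setting}

A database $X$ consists of $n$ points in the unit ball $\BBB$ of $\R^d$. For a tuple of centers $C=(c_1,\dots,c_k)$ and $p\in\{1,2\}$, let
\[
\cost^p_X(C)=\sum_{x\in X}\min_{i\in[k]}\|x-c_i\|^p,\qquad \opt^p_k(X)=\min_{C\in(\R^d)^k}\cost^p_X(C).
\]
The case $p=2$ is $k$-means and the case $p=1$ is $k$-median. For a ball of radius $\Lambda$, all additive errors are multiplied by $\Lambda^p$. Two databases are \emph{neighbors} if one is obtained from the other by replacing a single record.

\begin{definition}[\cite{DMNS06}]
A randomized algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal A(X)\in T]\le e^\eps\Pr[\mathcal A(X')\in T]+\delta$ for all neighbors $X,X'$ and all events $T$.
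\end{definition}

In our theorems $\eps,\delta,\beta\in(0,1]$. The notation $\tilde O$ hides logarithmic factors.

An instance is \emph{$\phi$-separated} for $k$-means if $\opt^2_k(X)\le\phi^2\opt^2_{k-1}(X)$~\cite{ORSS12}. On such instances, Shechner et al.\ obtain multiplicative error $1+O(\phi^2)$ with additive error roughly $(k\sqrt d+k^{1.5})/\eps$. On arbitrary instances, Ghazi, Kumar and Manurangsi~\cite{GKM20} obtain multiplicative error $1+\alpha$ in time exponential in $k$, with an additive error that grows as $\alpha\to0$. At $\alpha=0$ one falls back on the exponential mechanism~\cite{MT07}, whose error $O(kd\log n/\eps)$ is linear in the dimension.

There are reasons to expect this linear dependence to be necessary. It is necessary when $\delta=0$~\cite{CNX21}. It is also necessary for general non-convex Lipschitz losses~\cite{GTU22,GLOT23}, and the usual arguments that give $\sqrt d$ in private optimization rely on convexity~\cite{BST14,TTZ14,GLL22}. The clustering cost is not convex for any $k\ge2$.

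\begin{question}\label{q:main}
Can a private algorithm come within an additive $\tilde O(k\sqrt d/\eps)$ of the optimal clustering cost on every input?
\end{question}

\subsection{Our Contribution and Organization}

The answer is yes.

\begin{theorem}[see Theorem~\ref{thm:clustering}]\label{thm:intro1}
For $p\in\{1,2\}$ there is an $(\eps,\delta)$-differentially private algorithm that, on every database $X\in\BBB^n$, returns with probability at least $1-\beta$ centers $\hat C$ satisfying
\[
\cost^p_X(\hat C)\le\opt^p_k(X)+O\!\left(\frac{k\sqrt d+\log(1/\beta)}{\eps}\cdot\log(2d)\sqrt{\log(2k)\log(2/\delta)}\right).
\]
\end{theorem}

Peter, Tsfadia and Ullman~\cite{PTU24} showed that error $\tilde\Omega(k\sqrt d)$ is needed even when a constant multiplicative error is allowed. Thus the exact optimum is, up to logarithms, no harder to compete with privately than a constant multiple of it. Table~\ref{tab:1} compares the known bounds. Theorem~\ref{thm:intro1} also determines the minimax excess risk of private $k$-means on $n$ i.i.d.\ samples in high dimension: it is $\sqrt{k/n}+k\sqrt d/(\eps n)$ up to logarithms, whenever this is below $1$.

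\begin{table}[ht]
\centering\small
\caption{Private algorithms for $k$-means}\label{tab:1}
\smallskip
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Reference}&\textbf{Input}&\textbf{Multiplicative}&\textbf{Additive}&\textbf{Poly.\ time}\\
\hline\hline
Kaplan and Stemmer~\cite{KS18}&any&$O(1)$&$k^{1.01}d^{0.51}+k^{1.5}$&yes\\\hline
Shechner et al.~\cite{SSS20,She21}&$\phi$-separated&$1+O(\phi^2)$&$k^{1.01}d^{0.51}+k^{1.5}$&yes\\\hline
Chaturvedi et al.~\cite{CNX21}&any&$O(1)$&$k\sqrt d$&yes\\\hline
Ghazi et al.~\cite{GKM20}&any&$(1+\alpha)\omega$&$k\sqrt d+k^{O_\alpha(1)}$&yes\\\hline
Ghazi et al.~\cite{GKM20}&any&$1+\alpha$&$k\sqrt d+k^2$&for fixed $k$\\\hline
Exponential mechanism~\cite{MT07}&any&$1$&$kd$&no\\\hline
\textbf{Theorem~\ref{thm:intro1}}&any&$1$&$k\sqrt d$&no\\\hline
\end{tabular}

\smallskip
{\footnotesize Logarithmic factors and factors depending only on $\eps$ or $\alpha$ are omitted.\\ Here $\omega$ is the best approximation ratio achievable in polynomial time without privacy.}
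\end{table}

The proof uses little about clustering. It rests on the following principle.

\begin{theorem}[informal; see Theorems~\ref{thm:select} and~\ref{thm:erm}]\label{thm:intro2}
Suppose that solutions are represented by vectors in a set of Gaussian width $w$. Suppose also that each record's loss is a bounded function of $m$ linear measurements of the solution, Lipschitz in the $\ell_\infty$ norm. Then the total loss can be minimized with $(\eps,\delta)$-differential privacy and additive error $\tilde O(w/\eps)$. The number $m$ enters only through a factor $\sqrt{\log(2m)}$.
\end{theorem}

For linear losses this is the error of adding Gaussian noise to the sum of the records. The theorem says that applying Lipschitz functions to linear losses costs only logarithmic factors. It is a private counterpart of the contraction principle for Rademacher averages~\cite{LT91}.

\paragraph{The idea.}
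Sampling a solution with probability proportional to $e^{-\lambda\cdot\cost}$ gives error about $kd/\lambda$. Its privacy loss is about $\lambda$ times the fluctuation of one record's cost under the sampling distribution. If the instance were so stable that this fluctuation was $1/\sqrt d$, we could take $\lambda\approx\eps\sqrt d$ and would be done.

We create this stability instead of assuming it. The algorithm adds $O(\log d)$ random linear functions to the objective, one after another. Each is drawn from a Gaussian that is reweighted by the value of the remaining steps. The key lemma shows that after $j$ steps every fixed linear measurement of the eventual output is determined up to about $2^{-j}$, with Gaussian tails, however many near-optimal solutions there are. So the next step can afford twice the inverse temperature. The linear terms become very large, but their leading contribution is the same for all solutions of equal norm. It cancels in the utility analysis, and only the Gaussian width remains.

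\paragraph{Running time.}
Our results concern what privacy permits, and they do not replace the efficient algorithms of Table~\ref{tab:1}. Approximating $k$-means within some constant factor is NP-hard, already for points with $0/1$ coordinates~\cite{ACKS15}. After scaling such an instance into $\BBB$ and repeating each point polynomially many times, an additive error that is polynomial in $k$ and $d$ becomes negligible. So no polynomial-time algorithm, private or not, has the $k$-means guarantee of Theorem~\ref{thm:intro1} unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:main} presents the new selection algorithm, and Section~\ref{sec:clustering} derives Theorem~\ref{thm:intro1} from it. Section~\ref{sec:lower} gives a self-contained matching lower bound. Section~\ref{sec:more} treats excess risk, subspace clustering and non-convex linear models.

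\section{Related Literature}\label{sec:related}

\subsection{Prior work on private clustering}

Nissim, Raskhodnikova and Smith~\cite{NRS07} began the study of private clustering of separated instances. Wang, Wang and Singh~\cite{WWS15} extended it to subspace clustering, and Huang and Liu~\cite{HL18} sharpened the bound on the distance to the optimal centers. Guarantees on the cost were obtained by Shechner, Sheffet and Stemmer~\cite{SSS20,She21} and by Cohen et al.~\cite{CKMST21}.

For arbitrary inputs, a sequence of works~\cite{GLMRT10,BDLMZ17,KS18,CNX21} reached constant multiplicative error with additive error $\tilde O(k\sqrt d/\eps)$. Ghazi et al.~\cite{GKM20} matched any non-private ratio up to a factor $1+\alpha$, and Dupr\'e la Tour, Henzinger and Saulpic~\cite{DHS24} unified these results across privacy models. See Byrka et al.~\cite{Byr26} for recent non-private ratios.

The closest earlier result to ours is the $(1+\alpha)$-approximation of~\cite{GKM20}. It first projects the data to about $\alpha^{-2}\log k$ dimensions~\cite{MMR19}, and the distortion of the projection is a source of multiplicative error. Running the exponential mechanism after the projection leads to additive error about $k(\alpha^{-2}+\sqrt d)/\eps$, which is back to $kd/\eps$ at $\alpha=1/\sqrt d$. Our algorithm does not reduce the dimension.

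\subsection{Prior work on private optimization}

For convex Lipschitz losses on $\BBB$ the optimal total error is $\tilde\Theta(\sqrt d/\eps)$~\cite{BST14}. Talwar, Thakurta and Zhang~\cite{TTZ14} replaced $\sqrt d$ by the Gaussian width of a convex constraint set. Gopi, Lee and Liu~\cite{GLL22} reached the convex rate with a regularized exponential mechanism, whose privacy comes from the concentration of strongly log-concave measures. Lemma~\ref{lem:local} supplies a substitute for that concentration without convexity.

For general non-convex Lipschitz losses the optimal error is $\tilde\Theta(d/\eps)$~\cite{GTU22,GLOT23}, so Theorem~\ref{thm:intro2} needs some restriction on the loss. The results we know for non-convex generalized linear models concern stationary points~\cite{SSTT21}, or have a total error that grows polynomially with $n$~\cite{BMS22}. Principal component analysis admits the $\sqrt d$ rate~\cite{DTTZ14}, but there the loss is linear in the projection matrix.

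\subsection{Other related work}

Several of our ingredients are borrowed. Adding a random linear function is objective perturbation~\cite{CMS11}. Neel et al.~\cite{NRVW20} used it for non-convex problems on discrete domains, and they also lift the candidates to a sphere. Phases of geometrically increasing precision appear in private convex optimization~\cite{FKT20}. That random linear tilts concentrate an arbitrary measure is the idea behind Eldan's stochastic localization~\cite{Eld20}.

The recursion~\eqref{eq:psi} below has the form of the recursion in Parisi's formula for spin glasses~\cite{Par80,Gue03}. Multilevel Gibbs distributions were used for generalization bounds by Asadi and Abbe~\cite{AA20}. The cancellation in Lemma~\ref{lem:utility} is a multilevel form of Vitale's bound on the Wills functional~\cite{Vit96}. To our knowledge, the use of this recursion as a private mechanism and its privacy analysis are new.

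\section{Preliminaries}\label{sec:prelim}

An \emph{$r$-net} of a set $S$ in a normed space is a subset of $S$ that has a point within distance $r$ of every point of $S$. The usual volume argument gives the following.

\begin{claim}\label{clm:net}
In an $N$-dimensional normed space, every subset of a ball of radius $\rho$ has an $r$-net of size at most $(1+2\rho/r)^N$.
\end{claim}

\subsection{Gaussian and subgaussian variables}

The \emph{Gaussian width} of a finite set $V\subset\R^D$ is $w(V)=\E\max_{v\in V}\ip gv$, where $g\sim\NNN(0,I_D)$. It is invariant under translations. The width of a finite subset of a Hilbert space is computed in its linear span.

\begin{theorem}[Gaussian concentration {\cite[Theorem 5.5]{BLM13}}]\label{thm:conc}
If $G:\R^D\to\R$ is $R$-Lipschitz and $z\sim\NNN(0,\sigma^2I_D)$, then $\frac1\lambda\ln\E e^{\lambda G(z)}\le\E G(z)+\lambda\sigma^2R^2/2$ for every $\lambda>0$.
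\end{theorem}

\begin{theorem}[Dudley's bound, see {\cite[Section 8.1]{Ver18}}]\label{thm:dudley}
Let $V$ be a finite subset of the unit ball of a Hilbert space. If $V$ can be covered by $\nu(t)$ balls of radius $t$ for every $t\in(0,1]$, then $w(V)=O\big(\int_0^1\sqrt{\ln\nu(t)}\,dt\big)$.
\end{theorem}

For a real random variable $Z$ let $\sg Z=\inf\{K>0:\E e^{Z^2/K^2}\le2\}$. This is a norm, and it is monotone in $|Z|$. By Jensen's inequality it does not increase under conditional expectation. If $|Z|\le c$ then $\sg Z\le2c$. We use two standard facts, with explicit constants.

\begin{lemma}\label{lem:subg}
\begin{enumerate}[label=(\alph*)]
\item If $\E e^{tZ_i}\le e^{t^2r^2/2}$ for all $t\in\R$ and $i\in[m]$, then $\sg{\max_i|Z_i|}\le2r\sqrt{\log_2(2m)}$.
\item If $\E Z=0$ and $\sg Z\le K$, then $\E e^{tZ}\le e^{t^2K^2}$ for all $t\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For an independent standard Gaussian $g$ we have $\E e^{Z_i^2/(4r^2)}=\E e^{gZ_i/(\sqrt2r)}\le\E e^{g^2/4}=\sqrt2$. So $W=\max_i|Z_i|$ satisfies $\E e^{W^2/(4r^2)}\le2m$. With $L=\log_2(2m)\ge1$, Jensen's inequality gives $\E e^{W^2/(4r^2L)}\le(2m)^{1/L}=2$.

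(b) By scaling take $K=1$. Use $e^x\le1+x+\frac{x^2}2e^{|x|}$, together with $|tZ|\le(t^2+Z^2)/2$ and $Z^2\le e^{Z^2/2}$. This gives $\E e^{tZ}\le1+t^2e^{t^2/2}$, which is at most $e^{t^2}$ because $t^2\le2\sinh(t^2/2)$.
\end{proof}

\subsection{Preliminaries from differential privacy}

We use the facts that post-processing preserves privacy and that privacy parameters add under adaptive composition~\cite{DR14}. We need the exponential mechanism in the following form. Its usual proof is unchanged, since shifting all scores by a constant does not affect the output distribution.

\begin{theorem}[Exponential mechanism~\cite{MT07}]\label{thm:em}
Let $q_X:Y\to\R$, where $Y$ is finite. Suppose that for any two neighbors $X,X'$ the values of $q_{X'}-q_X$ lie in some interval of length $\Delta$. Then sampling $y$ with probability proportional to $e^{-\eps q_X(y)/\Delta}$ is $(\eps,0)$-differentially private, and $q_X(y)\le\min q_X+\frac\Delta\eps\ln\frac{|Y|}\beta$ with probability at least $1-\beta$.
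\end{theorem}

\section{Random Tilting Makes Every Instance Stable}\label{sec:main}

In this section we are given a public finite list $V$ of vectors in a Euclidean space, and we wish to select one with nearly maximal score $F(v)$. Repeated vectors count as different candidates. The score is arbitrary. We restrict only the way in which it can change between neighboring databases.

\begin{definition}\label{def:simple}
A function $h:V\to[-1,1]$ is \emph{$(m,\eta)$-simple} if there are vectors $a_1,\dots,a_m$ of norm at most $1$ and a function $H:\R^m\to\R$, $1$-Lipschitz in the $\ell_\infty$ norm, such that
\[
\big|h(v)-H(\ip{a_1}v,\dots,\ip{a_m}v)\big|\le\eta\qquad\text{for all }v\in V.
\]
\end{definition}

The construction is Algorithm \texttt{Cascade-Select}. We identify a vector $g$ with the function $v\mapsto\ip gv$ on $V$. Thus $f+g$ denotes the function $v\mapsto f(v)+\ip gv$.

\begin{algorithm}[ht]
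\caption{\texttt{Cascade-Select}}
\textbf{Input:} List $V$, score $F:V\to\R$, integers $m,J\ge1$, privacy parameters $\eps,\delta$.
\begin{enumerate}[leftmargin=18pt,itemsep=2pt]
\item Translate $V$ so that it contains the origin, and let $R=\max_{v\in V}\|v\|$. Append to each $v$ the coordinate $\sqrt{R^2-\|v\|^2}$. Let $D$ be the new dimension.
\item Let $\sigma=\frac{64}\eps\sqrt{(J+1)\log_2(2m)\ln(2/\delta)}$, and let $\gamma$ be the density of $\NNN(0,\sigma^2I_D)$. For $j\in[J+1]$ let $\lambda_j=2^j/\sigma$.
\item For all $f:V\to\R$ and for $j=J,\dots,1$ define
\begin{equation}\label{eq:psi}
\Psi_J(f)=\frac1{\lambda_{J+1}}\ln\sum_{v\in V}e^{\lambda_{J+1}f(v)},\qquad
\Psi_{j-1}(f)=\frac1{\lambda_j}\ln\int e^{\lambda_j\Psi_j(f+g)}\gamma(g)\,dg.
\end{equation}
\item Let $f_0=F$. For $j=1,\dots,J$, draw $g_j\in\R^D$ from the density
\[
g\mapsto e^{\lambda_j(\Psi_j(f_{j-1}+g)-\Psi_{j-1}(f_{j-1}))}\,\gamma(g),
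\]
and let $f_j=f_{j-1}+g_j$.
\item Output $\hat v=v$ with probability $e^{\lambda_{J+1}(f_J(v)-\Psi_J(f_J))}$.
\end{enumerate}
\end{algorithm}

Let $w$ be the Gaussian width of the input list. After the translation in Step~1, the list contains $0$ and a vector of norm $R$, so $w\ge R/\sqrt{2\pi}$. The new coordinate lies in $[0,R]$, so it increases the width by at most $R/\sqrt{2\pi}$. Step~1 also keeps simple functions simple: shift the argument of $H$ and pad each $a_i$ with a zero. In the lemmas below, $V$ denotes the list after Step~1. Hence
\begin{equation}\label{eq:sphere}
\|v\|=R\ \text{ for all }v\in V,\qquad w(V)\le2w.
\end{equation}

By downward induction, each $\Psi_j$ is finite, is monotone in $f$, and satisfies $\Psi_j(f+c)=\Psi_j(f)+c$ for constants $c$. Indeed, these properties of $\Psi_j$ imply $|\Psi_j(f+g)-\Psi_j(f)|\le R\|g\|$, so the integral defining $\Psi_{j-1}$ converges. By~\eqref{eq:psi}, Steps~4 and~5 specify probability distributions. For $0\le j\le J$ let $P_j^f$ be the distribution of $\hat v$ when the algorithm is continued from $f_j=f$. The first lemma relates these distributions to the potentials $\Psi_j$.

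\begin{lemma}\label{lem:compare}
Let $0\le j\le J$ and $f,h:V\to\R$.
\begin{enumerate}[label=(\alph*)]
\item For every $0<b\le\lambda_{j+1}$ we have $\E_{v\sim P_j^f}\,e^{bh(v)}\le e^{b(\Psi_j(f+h)-\Psi_j(f))}$.
\item $\frac d{ds}\Psi_j(f+sh)\big|_{s=0}=\E_{v\sim P_j^f}\,h(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $j$. By Jensen's inequality it suffices to prove (a) for $b=\lambda_{j+1}$. For $j=J$ it is then an identity. Assume (a) for $j$, and apply it with $b=\lambda_j\le\lambda_{j+1}$:
\begin{align*}
\E_{P_{j-1}^f}e^{\lambda_jh}
&=\int e^{\lambda_j(\Psi_j(f+g)-\Psi_{j-1}(f))}\Big(\E_{P_j^{f+g}}e^{\lambda_jh}\Big)\gamma(g)\,dg\\
&\le\int e^{\lambda_j(\Psi_j(f+h+g)-\Psi_{j-1}(f))}\gamma(g)\,dg
=e^{\lambda_j(\Psi_{j-1}(f+h)-\Psi_{j-1}(f))}.
\end{align*}
This is (a) for $j-1$.

Part (b) for $j=J$ is a direct computation. Assume it for $j$. Then $s\mapsto\Psi_j(f+g+sh)$ has derivative bounded by $\|h\|_\infty$, so we may differentiate~\eqref{eq:psi} under the integral sign. We get
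\[
\frac d{ds}\Psi_{j-1}(f+sh)\Big|_{s=0}=\int e^{\lambda_j(\Psi_j(f+g)-\Psi_{j-1}(f))}\Big(\E_{P_j^{f+g}}h\Big)\gamma(g)\,dg=\E_{P_{j-1}^f}h.\qedhere
\]
\end{proof}

We begin with the utility analysis.

\begin{lemma}\label{lem:utility}
For every score $F$, with probability at least $1-\beta$,
\[
F(\hat v)\ge\max_{v\in V}F(v)-\sigma\left(2\sqrt J\,w+2^{-J}\ln|V|+\ln(1/\beta)\right).
\]
\end{lemma}

\begin{proof}
Let $v^*$ maximize $F$, and let $Q_j=\frac{\sigma^2R^2}2\sum_{i=j+1}^J\lambda_i$. We have $\Psi_J(f)\ge f(v^*)$. Since $\|v^*\|=R$, we also have $\frac1\lambda\ln\int e^{\lambda\ip g{v^*}}\gamma(g)\,dg=\lambda\sigma^2R^2/2$. Downward induction therefore gives $\Psi_j(f)\ge f(v^*)+Q_j$ for every $f$. In particular,
\begin{equation}\label{eq:low}
\Psi_0(F)\ge F(v^*)+Q_0.
\end{equation}

Next we bound $\Psi_0$ at the zero function. Let $z_1,\dots,z_J$ be independent with density $\gamma$, and for $u\in\R^D$ let
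\[
G_j(u)=\E\max_{v\in V}\ip{u+z_{j+1}+\dots+z_J}v.
\]
Each $G_j$ is $R$-Lipschitz, and $G_{j-1}(u)=\E G_j(u+z_j)$. We claim that for all $u\in\R^D$,
\[
\Psi_j(u)\le G_j(u)+Q_j+\frac{\ln|V|}{\lambda_{J+1}}.
\]
For $j=J$, bound the sum in~\eqref{eq:psi} by $|V|$ times its largest term. The step from $j$ to $j-1$ is Theorem~\ref{thm:conc} applied to $z\mapsto G_j(u+z)$ with $\lambda=\lambda_j$. As $G_0(0)=\sigma\sqrt J\,w(V)$, the claim and~\eqref{eq:sphere} give
\begin{equation}\label{eq:up}
\Psi_0(0)\le Q_0+\tau,\qquad\text{where }\tau=\sigma\big(2\sqrt J\,w+2^{-J}\ln|V|\big).
\end{equation}

Apply Lemma~\ref{lem:compare}(a) with $j=0$, $f=F$, $h=-F$ and $b=\lambda_1$. The terms $Q_0$ in~\eqref{eq:low} and~\eqref{eq:up} cancel, and
\[
\E e^{\lambda_1(F(v^*)-F(\hat v))}\le e^{\lambda_1(F(v^*)+\Psi_0(0)-\Psi_0(F))}\le e^{\lambda_1\tau}.
\]
The lemma follows from Markov's inequality, since $1/\lambda_1\le\sigma$.
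\end{proof}

We turn to privacy. The next lemma is the stability property that replaces an assumption on the input. It says that the $j$th tilt predicts the final output up to about $2^{-j}$ in every fixed direction.

\begin{lemma}\label{lem:local}
Let $j\in[J]$ and $y_j=g_j/(\sigma^2\lambda_j)$. For every score $F$ and every $u\in\R^D$,
\[
\E\left[e^{\ip u{\hat v-y_j}}\,\middle|\,g_1,\dots,g_{j-1}\right]\le e^{4^{-j}\|u\|^2/2}.
\]
\end{lemma}

\begin{proof}
Write $f=f_{j-1}$ and $a=u/\lambda_j$, so that $\ip u{y_j}=\ip a{g_j}/\sigma^2$. By Lemma~\ref{lem:compare}(a), applied to the linear function $a$ with $b=\lambda_j$,
\[
\E\left[e^{\ip u{\hat v}}\,\middle|\,g_1,\dots,g_j\right]\le e^{\lambda_j(\Psi_j(f+g_j+a)-\Psi_j(f+g_j))}.
\]
Multiply by $e^{-\ip a{g_j}/\sigma^2}$ and integrate against the density of $g_j$. The terms $\Psi_j(f+g_j)$ cancel, so the expectation in the lemma is at most
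\[
\int e^{\lambda_j(\Psi_j(f+g+a)-\Psi_{j-1}(f))}\,e^{-\ip ag/\sigma^2}\gamma(g)\,dg.
\]
Now $e^{-\ip ag/\sigma^2}\gamma(g)=e^{\|a\|^2/(2\sigma^2)}\gamma(g+a)$. After the substitution $g'=g+a$, the integral is $e^{\|a\|^2/(2\sigma^2)}$ times the total mass of the density in Step~4, which is $1$. Finally, $\|a\|/\sigma=2^{-j}\|u\|$.
\end{proof}

Let $\FFF_j$ be the $\sigma$-field generated by $g_1,\dots,g_j$. Let $\FFF_{-1}=\FFF_0$ be trivial, and let $\FFF_{J+1}$ be generated by $g_1,\dots,g_J,\hat v$. For $h:V\to\R$ define
\begin{equation}\label{eq:S}
M_j=\E[h(\hat v)\mid\FFF_j],\qquad S=\sum_{j=1}^{J+1}\lambda_j(M_j-M_{j-1}).
\end{equation}
We will see that $S$ is the rate at which the log-likelihood of the execution changes when $F$ moves in the direction $h$. The weights $\lambda_j$ grow geometrically, but for simple $h$ the increments shrink at the same rate.

\begin{lemma}\label{lem:score}
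Let $h$ be $(m,2^{-J})$-simple, and let $\kappa=\eps/\big(2\sqrt{\ln(2/\delta)}\big)$. For every score $F$ and every $t\in\R$ we have $\E e^{tS}\le e^{t^2\kappa^2/2}$.
\end{lemma}

\begin{proof}
Let $\xi_j=\lambda_j(M_j-M_{j-1})$, $L=\log_2(2m)$ and $K=16\sqrt L/\sigma$. We first show that, conditionally on $\FFF_{j-2}$, we have $\sg{\xi_j}\le K$. For $j=1$ this holds because $|\xi_1|\le2\lambda_1=4/\sigma$.

Let $2\le j\le J+1$, condition on $\FFF_{j-2}$, and put $r=2^{-(j-1)}\ge2^{-J}$. With $H$ and $a_1,\dots,a_m$ as in Definition~\ref{def:simple}, let
\[
U=h(\hat v)-H(\ip{a_1}{y_{j-1}},\dots,\ip{a_m}{y_{j-1}}).
\]
Then $|U|\le r+\max_i|\ip{a_i}{\hat v-y_{j-1}}|$. By Lemma~\ref{lem:local} and Lemma~\ref{lem:subg}(a),
\[
\sg U\le2r+2r\sqrt L\le4r\sqrt L.
\]
Since $y_{j-1}$ is $\FFF_{j-1}$-measurable, $M_j-M_{j-1}=\E[U\mid\FFF_j]-\E[U\mid\FFF_{j-1}]$. Hence $\sg{\xi_j}\le2\lambda_j\sg U\le8\lambda_jr\sqrt L=K$, as claimed.

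As $\E[\xi_j\mid\FFF_{j-2}]=0$, Lemma~\ref{lem:subg}(b) gives $\E[e^{2t\xi_j}\mid\FFF_{j-2}]\le e^{4t^2K^2}$. Split $S=S_{\rm odd}+S_{\rm even}$ according to the parity of $j$. Each $\xi_j$ is $\FFF_j$-measurable, so within each of the two sums we can remove the terms one at a time, starting from the last. By the Cauchy--Schwarz inequality,
\[
\E e^{tS}\le\left(\E e^{2tS_{\rm odd}}\cdot\E e^{2tS_{\rm even}}\right)^{1/2}\le e^{2t^2K^2(J+1)}.
\]
The choice of $\sigma$ makes $4K^2(J+1)=\kappa^2$.
\end{proof}

Lemma~\ref{lem:score} holds for every score, including scores that come from no database. We can therefore integrate it along the segment between two neighboring scores.

\begin{lemma}\label{lem:privacy}
If $F'-F$ is $(m,2^{-J})$-simple, then $P_0^F(T)\le e^\eps P_0^{F'}(T)+\delta$ for every $T\subseteq V$.
\end{lemma}

\begin{proof}
Let $h=F'-F$, and for $s\in[0,1]$ run the algorithm with the score $F+sh$. Write $\E_s$ for expectations in this execution. With respect to the product of $J$ Gaussian measures and the counting measure on $V$, the transcript $(g_1,\dots,g_J,\hat v)$ has density
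\[
\exp\Big(\sum_{j=1}^{J+1}\lambda_j\big(A_j(s)-A_{j-1}(s)\big)\Big),
\]
where $A_j(s)=\Psi_j(F+sh+g_1+\dots+g_j)$ for $0\le j\le J$, and $A_{J+1}(s)=(F+sh+g_1+\dots+g_J)(\hat v)$. By Lemma~\ref{lem:compare}(b), $A_j'(s)=\E_s[h(\hat v)\mid\FFF_j]$ for $j\le J$, and the same holds trivially for $j=J+1$. So the derivative of the log-density in $s$ is the variable~\eqref{eq:S} for the score $F+sh$. Call it $S_s$. It is bounded by $2\sum_j\lambda_j$, which justifies the differentiation below.

We may assume that $T$ is neither empty nor all of $V$. Every candidate has positive probability, so $u(s)=-\ln P_0^{F+sh}(T)$ is positive and finite. Its derivative is $u'(s)=\E_s[-S_s\mid\hat v\in T]$. For $t>0$, Jensen's inequality and Lemma~\ref{lem:score} give
\[
t\,u'(s)\le\ln\E_s\left[e^{-tS_s}\,\middle|\,\hat v\in T\right]\le\frac{t^2\kappa^2}2+u(s).
\]
Taking $t=\sqrt{2u(s)}/\kappa$ yields $u'(s)\le\kappa\sqrt{2u(s)}$. Thus $\sqrt{2u}$ has derivative at most $\kappa$, and $\sqrt{2u(1)}\le\sqrt{2u(0)}+\kappa$.

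If $P_0^F(T)\le\delta$ we are done. Otherwise $u(0)\le\ln(1/\delta)$, and
\[
u(1)-u(0)\le\kappa\sqrt{2\ln(1/\delta)}+\frac{\kappa^2}2\le\frac\eps{\sqrt2}+\frac{\eps^2}{8\ln2}\le\eps.
\]
This says that $P_0^F(T)\le e^\eps P_0^{F'}(T)$.
\end{proof}

Lemmas~\ref{lem:utility} and~\ref{lem:privacy} together prove the main result of this section.

\begin{theorem}\label{thm:select}
Let $V$ be a finite list of vectors of Gaussian width $w$, and let $m,J\ge1$ be integers. Let each database $X$ define a score $F_X:V\to\R$ such that $F_{X'}-F_X$ is $(m,2^{-J})$-simple for all neighbors $X,X'$. Then \texttt{Cascade-Select} with the score $F_X$ is $(\eps,\delta)$-differentially private, and with probability at least $1-\beta$,
\[
\max_{v\in V}F_X(v)-F_X(\hat v)\le\frac{64\sqrt{(J+1)\log_2(2m)\ln(2/\delta)}}\eps\left(2\sqrt J\,w+2^{-J}\ln|V|+\ln\frac1\beta\right).
\]
\end{theorem}

The vectors $a_i$ and the function $H$ may depend on the pair $X,X'$, and the algorithm never uses them. The output probabilities are explicit finite-dimensional integrals, so they can be computed to any desired accuracy by numerical integration.

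\section{Private $k$-means and $k$-median Clustering of Arbitrary Instances}\label{sec:clustering}

Clustering has a continuum of solutions. Applying Theorem~\ref{thm:select} to a $\frac1n$-net would cost a factor $\log\log n$. To avoid even this, we apply it to a coarse net and then refine the answer with the exponential mechanism. We do so for a general class of losses.

\begin{definition}\label{def:structured}
Let $\Theta$ be a nonempty compact subset of the unit ball of an $N$-dimensional normed space, and let $w\ge1$. A loss $\ell:\XXX\times\Theta\to[0,1]$ is \emph{$(m,w)$-structured} if there is a map $\Phi$ from $\Theta$ to a Hilbert space such that the following hold.
\begin{enumerate}
\item Every finite subset of $\Phi(\Theta)$ has Gaussian width at most $w$.
\item For every record $x\in\XXX$ there are vectors $a_1,\dots,a_m$ of norm at most $1$ and a function $H$, $1$-Lipschitz in the $\ell_\infty$ norm, with $\ell(x,\theta)=H(\ip{a_1}{\Phi(\theta)},\dots,\ip{a_m}{\Phi(\theta)})$ for all $\theta\in\Theta$.
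\item For every record $x$, the function $\ell(x,\cdot)$ is $1$-Lipschitz on $\Theta$.
\end{enumerate}
\end{definition}

For a database $X\in\XXX^n$ write
\[
L_X(\theta)=\sum_{x\in X}\ell(x,\theta),\qquad L_X(\theta;r)=\min\{L_X(\theta'):\theta'\in\Theta,\ \|\theta'-\theta\|\le r\}.
\]

\begin{algorithm}[ht]
\caption{\texttt{Private-Global-Min}}
\textbf{Input:} Database $X\in\XXX^n$, an $(m,w)$-structured loss on $\Theta$, privacy parameters $\eps,\delta$.

\textbf{Tools used:} \texttt{Cascade-Select}, and a fixed rule for choosing the nets of Claim~\ref{clm:net}.
\begin{enumerate}[leftmargin=18pt,itemsep=2pt]
\item Let $J=\lceil2\log_2(2+N/w)\rceil$, $I=\lceil\log_2n\rceil$, $r_i=2^{-J-i}$ and $\eps_i=2^{-i/2}\eps/5$.
\item Let $Y_0$ be an $r_0$-net of $\Theta$. Run \texttt{Cascade-Select} on the list $(\Phi(\theta))_{\theta\in Y_0}$, viewed inside its linear span, with the score $F_X(\theta)=-\frac12L_X(\theta;r_0)$ and the parameters $(2m,J,\eps/2,\delta)$. Let $\theta_0\in Y_0$ be the result.
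\item For $i=1,\dots,I$, let $Y_i$ be an $r_i$-net of $\{\theta\in\Theta:\|\theta-\theta_{i-1}\|\le r_{i-1}\}$, and draw $\theta_i\in Y_i$ with probability proportional to $\exp\big(-\eps_iL_X(\theta_i;r_i)/(12r_i)\big)$.
\item Output $\hat\theta=\theta_I$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:erm}
For every $(m,w)$-structured loss, \texttt{Private-Global-Min} is $(\eps,\delta)$-differentially private. For every $X$ and $\beta$, with probability at least $1-\beta$,
\[
L_X(\hat\theta)\le\min_{\theta\in\Theta}L_X(\theta)+O\!\left(\frac{w+\log(1/\beta)}\eps\cdot\log\Big(2+\frac Nw\Big)\sqrt{\log(2m)\log(2/\delta)}\right).
\]
\end{theorem}

\begin{proof}
\emph{Privacy.} Let $X'$ be obtained from $X$ by replacing $x$ with $x'$, and let $\Delta=L_{X'}-L_X=\ell(x',\cdot)-\ell(x,\cdot)$. This function is $2$-Lipschitz and $|\Delta|\le1$. The difference between the minima of $L_{X'}$ and $L_X$ over a set lies between the smallest and the largest value of $\Delta$ on that set. Hence $|F_{X'}-F_X|\le\frac12$, and for all $\theta$ and $r$,
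\begin{equation}\label{eq:ball}
\big|L_{X'}(\theta;r)-L_X(\theta;r)-\Delta(\theta)\big|\le2r.
\end{equation}
So $F_{X'}-F_X$ is within $r_0=2^{-J}$ of $\frac12(\ell(x,\cdot)-\ell(x',\cdot))$. The latter is a $1$-Lipschitz function of the $2m$ measurements associated with $x$ and $x'$. Projecting the measurement vectors to the span of the list keeps these inner products and does not increase norms. Thus $F_{X'}-F_X$ is $(2m,2^{-J})$-simple, and Step~2 is $(\eps/2,\delta)$-differentially private by Theorem~\ref{thm:select}.

In round $i$ of Step~3, every $\theta\in Y_i$ has $|\Delta(\theta)-\Delta(\theta_{i-1})|\le2r_{i-1}=4r_i$. By~\eqref{eq:ball}, the change in $L_X(\theta;r_i)$ lies within $6r_i$ of the number $\Delta(\theta_{i-1})$. By Theorem~\ref{thm:em} the round is $(\eps_i,0)$-differentially private. Since $\sum_{i\ge1}\eps_i\le\eps/2$, composition completes the privacy proof.

\emph{Utility.} As $Y_0$ is an $r_0$-net, $\min_{\theta\in Y_0}L_X(\theta;r_0)=\min_\Theta L_X$. Claim~\ref{clm:net} gives $\ln|Y_0|\le N\ln(3\cdot2^J)\le2NJ$. The choice of $J$ gives $N\le2^{J/2}w$, so $2^{-J}\ln|Y_0|=O(w)$. By Theorem~\ref{thm:select}, with probability at least $1-\beta/2$,
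\[
L_X(\theta_0;r_0)\le\min_\Theta L_X+O\!\left(\frac{w+\log(1/\beta)}\eps\cdot J\sqrt{\log(2m)\log(2/\delta)}\right).
\]
In round $i$ we have $|Y_i|\le5^N$. The minimizer defining $L_X(\theta_{i-1};r_{i-1})$ is within $r_i$ of a point of $Y_i$, so $\min_{\theta\in Y_i}L_X(\theta;r_i)\le L_X(\theta_{i-1};r_{i-1})$. By Theorem~\ref{thm:em}, with probability at least $1-\beta/2^{i+1}$,
\[
L_X(\theta_i;r_i)\le L_X(\theta_{i-1};r_{i-1})+\frac{60\cdot2^{-J}2^{-i/2}}\eps\left(N\ln5+\ln\frac{2^{i+1}}\beta\right).
\]
Since $2^{-J}N\le w$, these increments sum to $O((w+\log(1/\beta))/\eps)$. Finally, $L_X$ is $n$-Lipschitz, so $L_X(\theta_I)\le L_X(\theta_I;r_I)+nr_I\le L_X(\theta_I;r_I)+1$. A union bound finishes the proof.
\end{proof}

It remains to check that clustering fits Definition~\ref{def:structured}. For $k$-means this follows by expanding the square. For $k$-median we use the classical fact that Euclidean distance is itself a squared Hilbert distance~\cite{Sch38}.

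\begin{lemma}\label{lem:struct}
Let $p\in\{1,2\}$, and equip $\Theta=\BBB^k\subset\R^{kd}$ with the norm $\|C\|=\max_i\|c_i\|$. The loss $\ell(x,C)=\frac14\min_i\|x-c_i\|^p$ on $\BBB\times\Theta$ is $(k,c_0k\sqrt d)$-structured, for an absolute constant $c_0\ge1$.
\end{lemma}

\begin{proof}
Distances in $\BBB$ are at most $2$. So the loss takes values in $[0,1]$ and is $1$-Lipschitz in $C$.

There is a map $\iota$ from $\BBB$ to a Hilbert space with $\iota(0)=0$ and $\|\iota(x)-\iota(y)\|^2=\|x-y\|^p$. For $p=2$ it is the identity. For $p=1$, map $x$ to the function $(u,t)\mapsto\mathbf 1[\ip ux>t]-\mathbf 1[0>t]$ in $L^2(S^{d-1}\times\R)$. The squared distance between the images of $x$ and $y$ is $\int_{S^{d-1}}|\ip u{x-y}|\,du$. This is a fixed multiple of $\|x-y\|$, so it suffices to rescale. In both cases $\|\iota(x)\|\le1$.

Let $\Phi(C)$ consist of $k$ orthogonal blocks, the $i$th being $(\iota(c_i),\|\iota(c_i)\|^2)$. For a record $x$, let $a_i$ equal $(-\frac12\iota(x),\frac14)$ in block $i$ and zero elsewhere. Then $\|a_i\|\le1$ and
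\[
\ell(x,C)=\tfrac14\|\iota(x)\|^2+\min_{i\in[k]}\ip{a_i}{\Phi(C)}.
\]
The minimum is $1$-Lipschitz in the $\ell_\infty$ norm, as required.

For $t\le1$, the image of a $t^2$-net of $\BBB$ is a $t$-net of $\iota(\BBB)$, and it has at most $(3/t^2)^d$ points. By Theorem~\ref{thm:dudley}, finite subsets of $\iota(\BBB)$ have width $O\big(\int_0^1\sqrt{d\ln(3/t^2)}\,dt\big)=O(\sqrt d)$. The last coordinate of a block adds at most $1$. Summing over the blocks bounds the width by $O(k\sqrt d)$.
\end{proof}

\begin{theorem}\label{thm:clustering}
Let $p\in\{1,2\}$. There is an $(\eps,\delta)$-differentially private algorithm that returns $\hat C\in\BBB^k$ such that, for every $X\in\BBB^n$ and every $\beta$, with probability at least $1-\beta$,
\[
\cost^p_X(\hat C)\le\opt^p_k(X)+O\!\left(\frac{k\sqrt d+\log(1/\beta)}{\eps}\cdot\log(2d)\sqrt{\log(2k)\log(2/\delta)}\right).
\]
\end{theorem}

\begin{proof}
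Projecting a center to $\BBB$ does not increase its distance from any point of $\BBB$, so the optimum is attained in $\BBB^k$. Apply Theorem~\ref{thm:erm} to the loss of Lemma~\ref{lem:struct}, with $N=kd$ and $N/w\le\sqrt d$, and multiply by $4$.
\end{proof}

The same proof applies when the centers are restricted to any public nonempty compact subset of $\BBB^k$.

Theorem~\ref{thm:clustering} also lets us use stability when it is present, without knowing which kind. Suppose that all solutions of cost at most $(1+\alpha)\opt^p_k(X)$ are close to the optimal one, in any sense. Then $\hat C$ is close in the same sense as soon as $\alpha\opt^p_k(X)$ exceeds the additive error. That error does not depend on $\alpha$, which may be arbitrarily small.

\section{A Matching Lower Bound}\label{sec:lower}

The order $k\sqrt d$ is known to be necessary up to logarithms~\cite{PTU24}. When no multiplicative error is allowed there is a short argument that loses no logarithms and keeps the dependence on $\eps$. We include it for completeness. It uses the fingerprinting method~\cite{BUV14} in the form of Dwork et al.~\cite{DSSUV15}.

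\begin{theorem}\label{thm:lower}
Let $p\in\{1,2\}$, $n\ge k\ge2$, $d\ge\max\{180^2,\log_2k\}$ and $\delta\le\eps/\sqrt d$. For every $(\eps,\delta)$-differentially private algorithm that outputs $k$ centers $\hat C$, there is $X\in\BBB^n$ with
\[
\E\cost_X^p(\hat C)-\opt_k^p(X)=\Omega\big(\min\{n,\ k\sqrt d/\eps\}\big).
\]
\end{theorem}

\begin{proof}
Since $k\le2^d$, a volume argument gives points $o_1,\dots,o_k$ of norm at most $\frac12$ at pairwise distances at least $\frac14$. Let $\rho=\frac1{40}$ and $s=\lfloor\min\{n/k,\sqrt d/(180\eps)\}\rfloor\ge1$.

We build a random database from $k$ groups. Independently for each $j<k$, draw $\mu_j$ uniformly from $[-1,1]^d$, and then draw $z_{j1},\dots,z_{js}\in\{\pm1\}^d$ independently from the product distribution with mean $\mu_j$. Group $j$ consists of the points $o_j+\rho z_{ji}/\sqrt d$. Group $k$ consists of $n-(k-1)s\ge s$ copies of $o_k$. We have $\E\|z_{ji}-\mu_j\|^2=2d/3$. Using the centers $o_j+\rho\mu_j/\sqrt d$ and $o_k$,
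\begin{equation}\label{eq:optub}
\E\opt_k^p(X)\le(2/3)^{p/2}(k-1)s\rho^p\le0.82\,(k-1)s\rho^p.
\end{equation}

Let $k_j$ be the number of output centers within distance $3\rho$ of $o_j$, so that $\sum_jk_j\le k$. All other centers are at distance at least $2\rho$ from every point of group $j$. If $j<k$ and $k_j=1$, project the one nearby center to the ball of radius $\rho$ around $o_j$ and write the result as $o_j+\rho b_j$. Otherwise let $b_j=0$. Then $\|b_j\|\le1$, and $b_j$ is a function of the output.

Suppose $j<k$ and $k_j=1$. Every point of group $j$ is within $2\rho$ of the projected center, and is at least as close to it as to the original center. So the distance from the $i$th point to $\hat C$ is at least $\rho\|z_{ji}/\sqrt d-b_j\|\ge\rho(1-\ip{b_j}{z_{ji}}/\sqrt d)$. Using $(1-t)^p\ge1-pt$, group $j$ costs at least
\[
\rho^p\Big(s(2-k_j)-\frac p{\sqrt d}\sum_{i=1}^s\ip{b_j}{z_{ji}}\Big).
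\]
This bound also holds when $k_j=0$, and trivially when $k_j\ge2$. Group $k$ costs at least $\rho^ps(1-k_k)$. Summing,
\begin{equation}\label{eq:costlb}
\cost_X^p(\hat C)\ge\rho^p\Big((k-1)s-\frac p{\sqrt d}\sum_{j<k}\sum_{i=1}^s\ip{b_j}{z_{ji}}\Big).
\end{equation}

Fix $j<k$ and drop it from the notation. Let $T_i=\ip b{z_i-\mu}$. Let $T_i'=\ip{b'}{z_i-\mu}$, where $b'$ is computed from the database in which $z_i$ has been replaced by a fresh sample. Given $\mu$, the vector $b'$ is independent of $z_i$, so $\E T_i'=0$ and $\E T_i'^2\le1$. The positive and negative parts of $T_i'$ thus have the same mean, which is at most $\frac12$. Both $|T_i|$ and $|T_i'|$ are at most $2\sqrt d$. Integrating the privacy inequality over the tails of the positive and negative parts gives
\[
\E T_i\le\tfrac12(e^\eps-e^{-\eps})+4\delta\sqrt d\le6\eps.
\]
For a coordinate $t$, the function $G(u)=\E[b(t)\mid\mu(t)=u]$ is a polynomial. Differentiating the likelihood $\prod_i\frac{1+z_i(t)u}2$ shows that
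\[
(1-u^2)G'(u)=\E\Big[b(t)\sum_i(z_i(t)-u)\ \Big|\ \mu(t)=u\Big].
\]
Integration by parts gives $\int_{-1}^1(1-u^2)G'(u)\,du=\int_{-1}^12uG(u)\,du$. Summing over $t$ we obtain $\sum_i\E T_i=2\,\E\ip b\mu$. Therefore
\[
\sum_i\E\ip b{z_i}=\Big(1+\frac s2\Big)\sum_i\E T_i\le9s^2\eps.
\]
By~\eqref{eq:costlb}, $\E\cost_X^p(\hat C)\ge(k-1)s\rho^p(1-18s\eps/\sqrt d)\ge0.9\,(k-1)s\rho^p$. Comparing with~\eqref{eq:optub}, some database has expected excess cost $\Omega(ks)$, which is the stated bound.
\end{proof}

\section{Further Applications}\label{sec:more}

\subsection{Clustering a distribution}

For a distribution $\mathcal D$ on $\BBB$, the \emph{risk} of $C$ is $\E_{x\sim\mathcal D}\min_i\|x-c_i\|^p$. Its \emph{excess risk} is the amount by which this exceeds the smallest possible risk. Fefferman, Mitter and Narayanan~\cite{FMN16} (for $p=2$) and Bucarelli et al.~\cite{BLST23} (for both values of $p$) showed that the class $\{x\mapsto\min_i\|x-c_i\|^p:C\in\BBB^k\}$ has Rademacher complexity $\tilde O(\sqrt{k/n})$ on $n$ points of $\BBB$.

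\begin{corollary}\label{cor:risk}
Given $n$ independent samples from any distribution on $\BBB$, the algorithm of Theorem~\ref{thm:clustering} has expected excess risk $\tilde O\big(\sqrt{k/n}+k\sqrt d/(\eps n)\big)$.
\end{corollary}

\begin{proof}
By symmetrization, the expected risk of $\hat C$ exceeds $\E\cost_X^p(\hat C)/n$ by at most twice the Rademacher complexity. Integrating the tail bound of Theorem~\ref{thm:clustering} gives $\E\cost_X^p(\hat C)\le\E\opt_k^p(X)+\tilde O(k\sqrt d/\eps)$. Finally, $\E\opt_k^p(X)/n$ is at most the smallest risk.
\end{proof}

Both terms are needed in high dimension. For $k$-means with $k\ge3$ and $n$ at least a large constant multiple of $k$, Bartlett, Linder and Lugosi~\cite{BLL98} proved a lower bound of $\Omega(\sqrt{k^{1-4/d}/n})$ without privacy. This is $\Omega(\sqrt{k/n})$ when $d\ge\log_2k$. For the second term, run a private learner on $n$ records drawn with replacement from a database of size $2n$. The result is $(3\eps,2e^{3\eps}\delta)$-differentially private~\cite{BNSV15}, and its excess cost is $2n$ times the excess risk on the empirical distribution. So for $\eps\le\frac13$, $\delta\le\eps/(2\sqrt d)$ and $n,k,d$ as in Theorem~\ref{thm:lower}, the worst-case excess risk is $\Omega(\min\{1,k\sqrt d/(\eps n)\})$.

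\subsection{Subspace clustering}

Here a solution is a tuple $\Pi=(\Pi_1,\dots,\Pi_k)$ of orthogonal projections of rank $q\ge1$, and its cost is $\sum_{x\in X}\min_i\|x-\Pi_ix\|^2$. The exponential mechanism has error $\tilde O(kqd/\eps)$. We need no separation assumption of the kind used in~\cite{WWS15}.

\begin{corollary}
Subspace clustering of any $X\in\BBB^n$ can be solved with $(\eps,\delta)$-differential privacy, no multiplicative error, and expected additive error $O\big(\frac{kq\sqrt d}\eps\log(2d)\sqrt{\log(2k)\log(2/\delta)}\big)$.
\end{corollary}

\begin{proof}
Use the norm $\max_i\|\Pi_i\|_{\rm op}$ on $k$-tuples of $d\times d$ matrices, so $N=kd^2$. Let $\Phi$ be the identity, with the Frobenius inner product. The loss of $x$ is $\|x\|^2+\min_i\ip{-xx^\top}{\Pi_i}$, which lies in $[0,1]$ and satisfies conditions 2 and 3 of Definition~\ref{def:structured} with $m=k$. For a standard Gaussian matrix $G$ we have $\ip G{\Pi_i}\le q\|G\|_{\rm op}$ and $\E\|G\|_{\rm op}\le2\sqrt d$~\cite[Section 7.3]{Ver18}. So we may take $w=2kq\sqrt d$ in Theorem~\ref{thm:erm}.
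\end{proof}

\subsection{Non-convex linear models}

\begin{corollary}
Let $\Theta\subseteq\BBB^k$ be nonempty and compact. Let each record consist of a point $x\in\BBB$ and a function $H:\R^k\to[0,1]$ that is $1$-Lipschitz in the $\ell_\infty$ norm, and let its loss be $H(\ip x{\theta_1},\dots,\ip x{\theta_k})$. The total loss can be minimized over $\Theta$ with $(\eps,\delta)$-differential privacy and expected additive error $O\big(\frac{k\sqrt d}\eps\log(2d)\sqrt{\log(2k)\log(2/\delta)}\big)$.
\end{corollary}

\begin{proof}
With the norm $\max_i\|\theta_i\|$ and $\Phi$ the identity, the loss is $(k,k\sqrt d)$-structured. Apply Theorem~\ref{thm:erm}.
\end{proof}

For $k=1$ this covers all bounded Lipschitz generalized linear losses, such as the sigmoid and ramp losses. The error matches, up to logarithms, the $\Omega(\sqrt d/\eps)$ lower bound that already holds for linear losses~\cite{BST14}. For larger $k$ it covers networks with $k$ hidden units, a $1$-Lipschitz activation and fixed output weights of $\ell_1$ norm at most $1$.

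\section{Discussion and Open Problems}

For the $k$-means and $k$-median costs in high dimension, privacy by itself requires an additive error of about $k\sqrt d/\eps$ and nothing more. Multiplicative errors and separation assumptions are not needed to reach this bound. Their role is to make the computation efficient, or to ensure that a low cost identifies the centers.

Three questions remain. The first is computational. Can the guarantee of \texttt{Cascade-Select} be achieved in polynomial time with access to a non-private optimization oracle? The obstacle in our construction is the nested integral~\eqref{eq:psi}.

Second, our upper and lower bounds differ by a factor $\log(2d)\sqrt{\log(2k)\log(2/\delta)}$. The factor $\log(2d)$ counts the levels of the cascade, and we do not know whether it is inherent. The lower bound also does not cover dimensions below $\log k$, where the answer may be smaller than $k\sqrt d$.

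Third, Lipschitz functions of few linear measurements can be optimized privately at the rate $\sqrt d$, as can convex Lipschitz functions, while general Lipschitz functions need $d$. It would be interesting to characterize the classes of losses for which the smaller rate is possible.

\end{document}
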